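\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\title{A Short Convergence Proof for Iterative Reweighted Projection onto the Non-convex Quasi-norm Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iterative reweighted algorithm of An, Wang, Niu and Zhang (arXiv:2412.19541) for projecting onto the $\ell_p$ quasi-norm ball with $0<p<1$. Their main theorem states that the cluster points of a certain subsequence of the iterates are first-order stationary, provided that the multipliers on this subsequence stay away from zero. We give a short, self-contained proof, which evaluates the constraints of the subproblems at the cluster point instead of at the iterates. It needs neither a lower bound on the nonzero entries nor estimates of the optimality residuals. It also applies to every cluster point, with no assumption on the multipliers.
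\end{abstract}

\section{Introduction}

An $\ell_p$ quasi-norm constraint with $0<p<1$ is a common way to obtain sparse models, and projected gradient methods for such models need a projection onto the $\ell_p$ ball at each step \cite{BR}. For a signal $\by\in\mathbb{R}^n$ and a radius $\gamma>0$, the projection problem is
\begin{equation}
\min_{\bx\in\mathbb{R}^n}~\frac12\|\bx-\by\|_2^2\qquad\text{s.t.}~\|\bx\|_p^p:=\sum_{i=1}^n|x_i|^p\le\gamma .
\label{eq:proj}
\end{equation}
Only the case $\|\by\|_p^p>\gamma$ is of interest, and we assume it throughout.

Yang et al.\ introduced the iteratively reweighted $\ell_1$ ball projection (IRBP) algorithm for (\ref{eq:proj}) \cite{YWW}. It smooths the constraint with a perturbation parameter, linearizes it, and projects $\by$ onto the resulting weighted $\ell_1$ ball. The perturbation is reduced on an adaptively chosen set $\mathcal{U}$ of iterations. After establishing results on the support of the iterates and on the optimality residuals, they proved that cluster points along $\mathcal{U}$ are stationary. An et al.\ obtained tighter subproblems \cite{AWNZ} by using a localized smoothing due to Lu \cite{Lu}. Their main result \cite[Theorem~2]{AWNZ} concerns the primal-dual iterates $(\bx^k,\lambda^k)$ of the modified algorithm: if $0$ is not a cluster point of $\{\lambda^k\}_{\mathcal U}$, then all cluster points of $\{(\bx^k,\lambda^k)\}_{\mathcal U}$ are first-order stationary.

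The difficulty is to show that a cluster point $\bx^*$ lies on the boundary of the ball. If a coordinate tends to zero, its weight tends to infinity, so the linearized constraint at the iterates contains products of the form $\infty\cdot0$. The proof in \cite{AWNZ} uses the assumption on the multipliers to bound the nonzero entries from below (Lemma~8 there). It then estimates two residuals by applying the mean value theorem on four index sets (Lemma~9 there).

In this paper, we replace both steps with one observation. The point $\bx^*$ is at least as close to $\by$ as every iterate, so it cannot satisfy the linearized constraint of any subproblem strictly. When these constraints are evaluated at $\bx^*$, the unbounded weights multiply exact zeros, and one can pass to the limit directly.

The other ingredients are known. Writing the smoothing function as a minimum of tangent lines is Lu's construction \cite[Lemma~2.4]{Lu}. Lemma~\ref{lem:basic} below collects and reproves basic facts from \cite{YWW,AWNZ}. Taking limits of the optimality conditions on the support of a cluster point appears in \cite[Theorem~3.5]{Lu} and in the work of Wang et al.\ \cite[Theorem~4.9]{WYJ}. The latter also treats interior cluster points by contradicting the optimality of a subproblem. It does so for a different algorithm, whose perturbation does not vanish at interior points.

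We write $[n]=\{1,\dots,n\}$, and $\mathbb{R}^n_+$ and $\mathbb{R}^n_{++}$ for the sets of nonnegative and positive vectors. Vectors are in bold, and a superscript $k$ is an iteration index.

Section~2 states the problem and the algorithm. Section~3 contains the entire proof of the theorem. Section~4 gives an example and two extensions, on which that proof does not depend, and Section~5 concludes.

\section{Projection onto the $\ell_p$ quasi-norm ball}

As in \cite{AWNZ}, we remove the signs and the zero entries of the signal, so that $\by\in\mathbb{R}^n_{++}$, and consider
\begin{equation}
\min_{\bx\in\mathbb{R}^n_+}~\frac12\|\bx-\by\|_2^2\qquad\text{s.t.}~\|\bx\|_p^p\le\gamma .
\tag{P}\label{P}
\end{equation}
A pair $(\bx,\lambda)\in\mathbb{R}^n_+\times\mathbb{R}_+$ is \emph{first-order stationary} for (\ref{P}) if
\begin{equation}
\|\bx\|_p^p=\gamma\qquad\text{and}\qquad (y_i-x_i)x_i=\lambda p\,x_i^p\quad\text{for all }i\in[n].
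\label{eq:stat}
\end{equation}

For $t\ge0$ and $s>0$, let
\[
T(t,s):=(1-p)s^p+ps^{p-1}t ,
\]
so that $T(\cdot,s)$ is the tangent line of the concave function $t^p$ at $s$. Since $\partial_sT(t,s)=p(1-p)s^{p-2}(s-t)$, the minimum of $T(t,\cdot)$ over $[\epsilon,\infty)$ is attained at $\max\{t,\epsilon\}$. Hence
\begin{equation}
t^p\le T(t,\max\{t,\epsilon\})\le T(t,s)\qquad\text{for all }t\ge0\text{ and }s\ge\epsilon>0.
\label{eq:tangent}
\end{equation}

Given an iterate $\bx^k\in\mathbb{R}^n_+$ and a perturbation $\epsilon^k>0$, put
\[
z_i^k:=\max\{x_i^k,\epsilon^k\},\qquad L_k(\bx):=\sum_{i=1}^nT(x_i,z_i^k).
\]
The smoothing function $\phi^k(t)$ of \cite{AWNZ} equals $t^p$ for $t>\epsilon^k$ and $T(t,\epsilon^k)$ for $0\le t\le\epsilon^k$. In both cases its tangent line at $x_i^k$ is $T(\cdot,z_i^k)$. Thus $L_k$ is the linearization of $\sum_i\phi^k(x_i)$ at $\bx^k$, and the $k$th subproblem of \cite{AWNZ} is exactly
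\begin{equation}
\min_{\bx\in\mathbb{R}^n_+}~\frac12\|\bx-\by\|_2^2\qquad\text{s.t.}~L_k(\bx)\le\gamma .
\tag{P$_k$}\label{Pk}
\end{equation}
If (\ref{Pk}) is feasible, it has a unique solution $\bx^{k+1}$. Its constraints are affine, so the Karush--Kuhn--Tucker conditions hold there. Let $\lambda^{k+1}\ge0$ be a multiplier of the constraint $L_k(\bx)\le\gamma$. Then
\begin{equation}
y_i-x_i^{k+1}=\lambda^{k+1}p\,(z_i^k)^{p-1}\qquad\text{whenever }x_i^{k+1}>0.
\label{eq:kkt}
\end{equation}

We state the algorithm without its stopping test, since the theorem concerns infinite sequences.

\medskip
\noindent\textbf{Algorithm 1} (An et al.\ \cite{AWNZ}).
\begin{description}
\item[Initialization.] Take $\epsilon^0>0$ and $\bx^0\in\mathbb{R}^n_+$ with $L_0(\bx^0)=\sum_i\phi^0(x_i^0)<\gamma$. Fix $\delta\in(0,1)$, $\tau>1$ and $M>0$, and let $k=0$.
\item[Step 1.] Solve (\ref{Pk}) to obtain $(\bx^{k+1},\lambda^{k+1})$.
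\item[Step 2.] If
\begin{equation}
\|\bx^{k+1}-\bx^k\|_2\,\big\|p(\epsilon^k)^{p-1}\operatorname{sign}(\bx^{k+1}-\bx^k)\big\|_2^{\tau}\le M,
\label{eq:test}
\end{equation}
choose $\epsilon^{k+1}\in(0,\delta\epsilon^k]$. If not, keep $\epsilon^{k+1}=\epsilon^k$.
\item[Step 3.] Increase $k$ by one and go to Step 1.
\end{description}
The set of all $k$ for which (\ref{eq:test}) holds is denoted by $\mathcal{U}$.

\section{Convergence analysis}

We begin with feasibility, descent and the decay of the perturbation.

\begin{lemma}\label{lem:basic}
Algorithm 1 is well defined and has the following properties.
\begin{enumerate}
\item $\|\bx^k\|_p^p\le L_k(\bx^k)\le\gamma$ for all $k$.
\item $\|\bx^k-\by\|_2$ is non-increasing, and $\bx^{k+1}-\bx^k\to\boldsymbol{0}$.
\item $\mathcal{U}$ is infinite, and $\epsilon^k\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first inequality follows from (\ref{eq:tangent}). The second holds for $k=0$. If it holds for $k$, then (\ref{Pk}) is feasible, so $\bx^{k+1}$ exists. Since $z_i^k\ge\epsilon^k\ge\epsilon^{k+1}$, (\ref{eq:tangent}) gives $L_{k+1}(\bx^{k+1})\le L_k(\bx^{k+1})\le\gamma$.

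(ii) By (i), $\bx^{k+1}$ is the projection of $\by$ onto a closed convex set containing $\bx^k$. Thus $\langle\by-\bx^{k+1},\bx^k-\bx^{k+1}\rangle\le0$, that is,
\[
\|\bx^{k+1}-\bx^k\|_2^2\le\|\bx^k-\by\|_2^2-\|\bx^{k+1}-\by\|_2^2 .
\]
The distances to $\by$ are therefore non-increasing. They converge, so the right side tends to $0$.

(iii) If $\mathcal{U}$ were finite, $\epsilon^k$ would eventually be constant. By (ii), the left side of (\ref{eq:test}) would then tend to $0$, and all large $k$ would belong to $\mathcal{U}$, a contradiction. So the non-increasing sequence $\{\epsilon^k\}$ satisfies $\epsilon^{k+1}\le\delta\epsilon^k$ infinitely often, and it tends to $0$.
\end{proof}

The next theorem contains \cite[Theorem~2]{AWNZ}, because a cluster point along $\mathcal{U}$ is a cluster point of the whole sequence.

\begin{theorem}\label{thm:main}
The sequence $\{(\bx^k,\lambda^k)\}_{k\ge1}$ generated by Algorithm 1 is bounded, and each of its cluster points is first-order stationary for (\ref{P}).
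\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(i), $\{\bx^k\}$ is bounded. It therefore suffices to show that if $\bx^k\to\bx^*$ along a subsequence $\mathcal{S}$, then $\lambda^k$ has a finite limit $\lambda^*$ along $\mathcal{S}$ and $(\bx^*,\lambda^*)$ satisfies (\ref{eq:stat}). By Lemma~\ref{lem:basic}, $\bz^{k-1}\to\bx^*$ along $\mathcal{S}$, and $\|\bx^*\|_p^p\le\gamma$. In particular, $\bx^*\ne\by$.

We claim that
\begin{equation}
L_k(\bx^*)\ge\gamma\qquad\text{for every }k.
\label{eq:key}
\end{equation}
Indeed, if $L_k(\bx^*)<\gamma$, then $(1-\theta)\bx^*+\theta\by$ is feasible for (\ref{Pk}) for some small $\theta\in(0,1)$. By Lemma~\ref{lem:basic}(ii), its distance to $\by$ is
\[
(1-\theta)\|\bx^*-\by\|_2<\|\bx^*-\by\|_2\le\|\bx^{k+1}-\by\|_2 ,
\]
which contradicts the optimality of $\bx^{k+1}$.

Letting $k\to\infty$ along $\mathcal{S}$, we get from (\ref{eq:key})
\[
\gamma\le L_{k-1}(\bx^*)=(1-p)\sum_{i=1}^n(z_i^{k-1})^p+p\sum_{i:\,x_i^*>0}(z_i^{k-1})^{p-1}x_i^*\longrightarrow\|\bx^*\|_p^p .
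\]
Hence $\|\bx^*\|_p^p=\gamma$, and $x_i^*>0$ for at least one $i$. For any such $i$ and all large $k\in\mathcal{S}$ we have $x_i^k>0$, so (\ref{eq:kkt}) gives
\[
p\lambda^k=(y_i-x_i^k)(z_i^{k-1})^{1-p}\longrightarrow(y_i-x_i^*)(x_i^*)^{1-p}.
\]
Thus $\lambda^k$ has a finite limit $\lambda^*\ge0$ along $\mathcal{S}$, and $(y_i-x_i^*)x_i^*=\lambda^*p\,(x_i^*)^p$ whenever $x_i^*>0$. When $x_i^*=0$, both sides of this equation vanish.
\end{proof}

The residuals used in \cite{AWNZ} are $\alpha(\bx,\lambda)=\sum_i|(y_i-x_i)x_i-\lambda px_i^p|$ and $\beta(\bx)=\big|\|\bx\|_p^p-\gamma\big|$. Both are continuous, so Theorem~\ref{thm:main} shows that they tend to zero along the whole sequence.

\section{Example and extensions}

\subsection{Illustrative example}

The case excluded in \cite[Theorem~2]{AWNZ} does occur. Let $n=2$, $p=1/2$, $\gamma=1$ and $\by=(1,1/4)^{\mathrm T}$. By (\ref{eq:stat}), a stationary point has the form $\bx=((1-s)^2,s^2)^{\mathrm T}$ with $0\le s\le1/2$. If $s>0$, eliminating $\lambda$ gives $(2-s)(1-s)=1/4-s^2$. This is impossible, since the left side is at least $3/4$. The only stationary pair is therefore $\bx=(1,0)^{\mathrm T}$, $\lambda=0$. By Theorem~\ref{thm:main}, every run of Algorithm~1 converges to this pair, so no run satisfies the assumption on the multipliers.

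\subsection{The IRBP algorithm}

The same proof applies to IRBP, and removes the restriction to $\mathcal{U}$ from \cite[Theorem~4.8]{YWW}. For that algorithm, $z_i^k=x_i^k+\epsilon_i^k$ and $L_k(\bx)=\sum_iT(x_i+\epsilon_i^k,z_i^k)$. The induction step in Lemma~\ref{lem:basic}(i) becomes
\[
L_{k+1}(\bx^{k+1})=\sum_i(x_i^{k+1}+\epsilon_i^{k+1})^p\le\sum_i(x_i^{k+1}+\epsilon_i^{k})^p\le L_k(\bx^{k+1}).
\]
Part (ii) is unchanged. Part (iii) holds because the weights $p(z_i^k)^{p-1}$ in the update test of IRBP are bounded while the perturbation is constant. Finally, $L_{k-1}(\bx^*)\to\|\bx^*\|_p^p$ along $\mathcal{S}$ as before, since an index with $x_i^*=0$ contributes $T(\epsilon_i^{k-1},z_i^{k-1})\le(z_i^{k-1})^p\to0$.

\subsection{Convergence of the whole sequence}

Yang et al.\ proved that IRBP has a unique limit under additional conditions \cite{YWW}. For Algorithm~1 none are needed. Here we use Ostrowski's theorem \cite{Ost}: a bounded sequence in $\mathbb{R}^n$ whose successive differences tend to zero has a connected set of cluster points.

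\begin{proposition}
Problem (\ref{P}) has at most countably many first-order stationary pairs, and the sequence $\{(\bx^k,\lambda^k)\}$ generated by Algorithm 1 converges to one of them.
\end{proposition}

\begin{proof}
At a stationary pair, each nonzero $x_i$ is a root in $(0,y_i]$ of $(y_i-t)t^{1-p}/p=\lambda$. The left side has derivative $t^{-p}\big((1-p)y_i-(2-p)t\big)/p$, so it increases strictly from $0$ to a maximum $\Lambda_i$ and then decreases strictly to $0$. Each value of $\lambda$ thus occurs in finitely many stationary pairs, and we may disregard the values $0,\Lambda_1,\dots,\Lambda_n$. For $0<\lambda<\Lambda_i$ there are a lower and an upper root. They are real analytic in $\lambda$, and tend to $0$ and $y_i$, respectively, as $\lambda\downarrow0$.

There are finitely many ways to choose a nonempty support $\mathcal{I}$ and one of the two roots, $t_i=t_i(\lambda)$, for each $i\in\mathcal{I}$. For each choice, $\lambda$ must solve $G(\lambda):=\sum_{i\in\mathcal{I}}t_i^p=\gamma$ in the interval $(0,\min_{i\in\mathcal{I}}\Lambda_i)$. Since $G$ is analytic, countability follows once we show that $G$ is not constant. We have
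\[
G'(\lambda)=p^2\sum_{i\in\mathcal{I}}\frac{t_i^{2p-1}}{(1-p)y_i-(2-p)t_i}.
\]
If all chosen roots are lower roots, then $G'>0$. Otherwise let $\lambda\downarrow0$. The summand of an upper root tends to $-y_i^{2p-2}$. That of a lower root tends to $+\infty$ if $p<1/2$, and to $0$ if $p>1/2$. So $G'\not\equiv0$ when $p\ne1/2$. When $p=1/2$, the second derivative $G''(\lambda)=\frac32\sum_{i\in\mathcal{I}}\sqrt{t_i}\,(y_i-3t_i)^{-3}$ has a negative limit. In all cases $G$ is not constant.

By Theorem~\ref{thm:main}, the set of cluster points of $\{\bx^k\}$ is at most countable. It is connected by Lemma~\ref{lem:basic}(ii) and Ostrowski's theorem, so it is a single point. Hence $\bx^k$ converges, and the proof of Theorem~\ref{thm:main} shows that $\lambda^k$ converges too.
\end{proof}

\section{Summary}

We have proved the convergence theorem of An et al.\ from three elementary facts: the tangent inequality (\ref{eq:tangent}), the descent inequality for convex projections, and the inequality $L_k(\bx^*)\ge\gamma$ at a cluster point. The last of these replaces the analysis of small coordinates and of the residuals. It also shows that neither the assumption on the multipliers nor the restriction to the iterations in $\mathcal{U}$ is needed.

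\end{document}
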